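\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Coflow-Aware Batching in Input-Queued Switches:
A Short Proof of Logarithmic Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coflow is a group of flows that counts as finished only when its last
packet has been delivered. Liang and Modiano showed that their Coflow-Aware
Batching (CAB) policy has $O(\log N)$ expected coflow-level delay in an
$N\times N$ input-queued switch. The setting is Poisson arrivals, a fixed load
below one, and per-port coflow sizes that are light-tailed uniformly in $N$.
We give a short proof of this theorem for the unmodified policy. We first
bound the square of the work that overflows a frame by a sum of exponentials.
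We then show, by counting the backlog in two ways, that this one second moment
controls the delay. The proof never conditions on an overflow and quotes no
queueing formula. It has explicit constants, gives the accompanying tail
bound, and allows non-uniform traffic and dependent flow sizes within a coflow.
\end{abstract}

\section{Introduction}
A data-parallel job alternates between computation and communication, and a
stage of computation often has to wait for the slowest transfer feeding it.
The transfers between two stages form a \emph{coflow} \cite{coflow}. The time
from their release until all of them are done is the \emph{coflow-level delay}.

Liang and Modiano \cite{LM} asked how this delay grows with the size of an
$N\times N$ input-queued switch. Their main result \cite[Theorem 3]{LM} is
that the Coflow-Aware Batching (CAB) policy achieves $O(\log N)$ expected delay
for light-tailed Poisson traffic at any fixed load below one. No policy has a
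better order over this class of traffic. CAB collects coflows for a frame of
$T$ slots and clears them in the next frame. Coflows that do not fit go to a
FIFO queue, which is served in just one slot per frame. The whole difficulty
is to show that this slow queue costs little.

The proof in \cite{LM} studies a frame \emph{conditioned} on overflow. After
bounding the overflow probability (Lemma 4 there), it derives stochastic
bounds on the conditional number of coflows (Lemma 5, through three claims and
a normal approximation) and on their conditional sizes (Appendix C). These
give the fraction of coflows sent to the queue (Lemma 6) and, through a
variance calculation and a GI/GI/1 formula, their delay (Lemma 7).

This paper makes the following contributions.
\begin{itemize}
\item We replace that chain by two lemmas of a few lines each. If $U$ is the
work that a frame sends to the FIFO queue, the first says that $\E[U^2]$ is
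small. The second turns this directly into a bound on the total time that
coflows spend in the queue.
\item We obtain the explicit bound $2T+1/(\lambda N^2)$ on the expected delay
for all $N\ge2$, where $T=O(\log N)$ and $\lambda$ is the arrival rate. The
tail bound \cite[Corollary 1]{LM} follows in one line.
\item We need neither the independence of flows within a coflow, which
\cite{LM} assumes, nor the uniform traffic for which its proof is written out.
\end{itemize}
Throughout, ``light-tailed'' means that the number of packets a coflow brings
to a port has an exponential moment bounded uniformly in $N$. We check that
this is equivalent to the condition used in the proof in \cite{LM}, and that
without the uniformity every policy can fail to achieve $O(\log N)$.

Section \ref{sec:related} reviews earlier work, and Sections \ref{sec:pre} and
\ref{sec:model} fix the notation and the model. Section \ref{sec:lower} gives
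two examples that delimit the theorem. Section \ref{sec:cab} contains the
policy, the theorem and the proof, and Section \ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
\noindent\textbf{Coflow Scheduling.} Coflows were introduced by Chowdhury and
Stoica \cite{coflow}. Much of the theory concerns approximation algorithms for
a given finite set of coflows, as in \cite{QSZ,RS}. The stochastic model, the
CAB policy and the theorem proved here are due to Liang and Modiano \cite{LM},
and we keep their Chernoff exponent $\gamma$. We know of no other proof of
their theorem.

\vspace{1mm}
\noindent\textbf{Batching in Input-Queued Switches.} Neely, Modiano and Cheng
\cite{NMC} used batching to obtain $O(\log N)$ packet-level delay. Refined
batching policies with a better dependence on the load, under uniform
Bernoulli traffic, appear in \cite{STZ,XZ,AW}. The argument closest to ours is
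that of Shah, Tsitsiklis and Zhong \cite[Lemmas 6.4 and 6.5]{STZ}, who already
work with unconditional moments of the leftover traffic. They multiply a
failure probability by a deterministic cap on the arrivals in a batch, and
then apply Kingman's bound. Poisson coflows have no such cap, so we use an
exponential majorant. In place of Kingman's bound we use a count that handles
the backlog and the coflow-level delay together. A FIFO queue of matchings,
which is how we describe the overflow queue, also appears in Ameen and Wang
\cite{AW}.

\vspace{1mm}
\noindent\textbf{Mean-Value Arguments.} Counting a backlog both by time and by
customer is the idea behind Little's law \cite{Little} and the mean-value
derivation of the Pollaczek--Khinchine formula (see \cite{Brumelle,AR}). Lemma
\ref{lm:count} is a finite-horizon inequality version of that classical
argument. Our contribution is to observe that it and Lemma \ref{lm:moment} are
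all that CAB requires.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Logarithms are natural unless a base is shown. The index $p$ runs over the
$2N$ ports of the switch. For a non-negative integer $N\times N$ matrix
$\mathbf X$, let $B_p(\mathbf X)$ be the sum of row $i$ if $p$ is input $i$,
and the sum of column $j$ if $p$ is output $j$. The \emph{clearance time} of
$\mathbf X$ is
\[
\tau(\mathbf X)=\max_p B_p(\mathbf X).
\]
A \emph{matching} is such a matrix with $\tau\le1$.

\subsection{Mathematical Tools}
The definition of CAB relies on K\H{o}nig's edge-coloring theorem
\cite{Konig}: \emph{every non-negative integer matrix $\mathbf X$ is a sum of
$\tau(\mathbf X)$ matchings.} We fix one such decomposition for each matrix.
Beyond this, the proof uses only elementary probability.

\section{System Model}\label{sec:model}
\subsection{Network Model}
The switch has $N\ge2$ inputs and $N$ outputs, and it starts empty. Time is
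slotted. In each slot the scheduler picks a matching and may send one packet
from input $i$ to output $j$ for each pair $(i,j)$ in it.

\subsection{Coflow Abstraction}
A coflow is a random non-negative integer matrix $\mathbf X=(X_{ij})$. On
arrival it releases $X_{ij}$ packets at input $i$ for output $j$. Write
$B_p=B_p(\mathbf X)$. We assume the following, with constants $\lambda>0$,
$\rho<1$, $\theta\in(0,1]$ and $C<\infty$ that do not depend on $N$.
\begin{itemize}
\item[(A1)] The numbers of coflows arriving in the slots are i.i.d.\ Poisson
with mean $\lambda$. Their matrices are i.i.d.\ copies of $\mathbf X$,
independent of these numbers.
\item[(A2)] The load is sub-critical: $\lambda\E[B_p]\le\rho$ for all $p$.
\item[(A3)] Sizes are light-tailed: $\E[e^{\theta B_p}]\le C$ for all $p$.
\end{itemize}
The entries of $\mathbf X$ may be dependent and differently distributed.

Let $D(t)$ be the sum of the delays of the coflows arriving in the first $t$
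slots. The expected coflow-level delay is
\[
\E[W]=\limsup_{t\to\infty}\frac{\E[D(t)]}{\lambda t}.
\]
We define $\Prob[W>w]$ in the same way, with $D(t)$ replaced by the number of
these coflows whose delay exceeds $w$. Both numerators are non-decreasing in
$t$, so $t$ may be restricted to the multiples of a fixed integer. Section
\ref{sec:discussion} shows that our bounds also hold for almost-sure long-run
averages.

\section{Lower Bounds on Coflow-level Delay}\label{sec:lower}
This section is not needed for the proof. Let $\mathbf X$ be diagonal, with
i.i.d.\ diagonal entries such that $\Prob[X_{ii}\ge m]\ge1/N$. Then
$\tau(\mathbf X)\ge m$ with probability at least $1-(1-1/N)^N\ge1-1/e$. A
coflow needs at least $\tau(\mathbf X)$ slots, so every policy has
$\E[W]\ge(1-1/e)m$. We apply this twice, with $\lambda=1/4$ and $\rho=1/2$.

\vspace{1mm}
\noindent\textbf{The order $\log N$ is best possible.} As in \cite{LM}, take
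geometric entries, $\Prob[X_{ii}\ge n]=2^{-n}$ for $n\ge0$. Then (A1)--(A3)
hold, and $m=\lfloor\log_2N\rfloor$ gives $\E[W]=\Omega(\log N)$.

\vspace{1mm}
\noindent\textbf{Light tails must be uniform in $N$.} Read literally, the
hypotheses in \cite{LM} ask for a finite exponential moment for each $N$, and
for $\E[B_p^n]=O(1)$ for each $n$. Let $X_{ii}$ equal
$m=\lceil\log^2N\rceil$ with probability $1/N$, and $1$ otherwise. These
entries are bounded for each $N$, and $\E[B_p^n]\le1+m^n/N=O(1)$. Yet every
policy has $\E[W]=\Omega(\log^2N)$. The light-tail hypothesis of \cite{LM}
must therefore be understood uniformly in $N$, which is how its proof uses it.

\section{Coflow-Aware Scheduling}\label{sec:cab}
\subsection{Coflow-Aware Batching (CAB) Policy}
We restate the policy of \cite{LM}. Slots are grouped into frames
$k=1,2,\dots$ of $T$ slots each. The coflows arriving in frame $k$ are handled
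as follows, at the start of frame $k+1$.
\begin{itemize}
\item[(1)] Scan them in order of arrival. Accept a coflow if its sum with
those already accepted has clearance time at most $T-1$. Accepted coflows are
\emph{conforming}, and the others are \emph{non-conforming}.
\item[(2)] Send the sum of the conforming coflows during the first $T-1$ slots
of frame $k+1$.
\item[(3)] Split each non-conforming coflow $\mathbf X$, one coflow at a time,
into $\tau(\mathbf X)$ matchings, and append these to a FIFO queue. The last
slot of every frame serves the matching at the head of this queue, if any.
\end{itemize}

\subsection{Performance of the CAB Policy}
\begin{theorem}[Average Delay]\label{thm:main}
Assume (A1)--(A3). There is a frame size $T=O(\log N)$, given in \eqref{eq:T},
such that for every $N\ge2$ the CAB policy satisfies
\[
\E[W]\le 2T+\frac{1}{\lambda N^2}=O(\log N).
\]
The implied constants depend only on $\lambda,\rho,\theta$ and $C$.
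\end{theorem}

\begin{corollary}[Tail Delay]\label{co:tail}
Under the same assumptions and with the same $T$,
$\Prob[W>2T]\le1/(\lambda N^2)$.
\end{corollary}

\subsection{Proof of Theorem \ref{thm:main}}
\noindent\textbf{Step 1: Choose the frame size.}
\vspace{1mm}

For $0<s\le\theta$ and $b\ge0$, comparing power series gives
$e^{sb}-1\le sb+(s/\theta)^2e^{\theta b}$. Put
\[
s=\min\Big\{\theta,\frac{(1-\rho)\theta^2}{2\lambda C}\Big\},
\qquad \gamma=\frac{(1-\rho)s}{2}.
\]
By (A2) and (A3), $\lambda(\E[e^{sB_p}]-1)\le\rho s+\lambda Cs^2/\theta^2$,
and hence
\begin{equation}\label{eq:gamma}
\lambda\big(\E[e^{sB_p}]-1\big)\le s-\gamma\quad\text{for all }p.
\end{equation}
Now set
\begin{equation}\label{eq:T}
T=\Big\lceil\frac2\gamma\log\frac{32N^5}{\gamma^2}\Big\rceil,
\qquad \epsilon=2N^3T^2e^{-\gamma T}.
\end{equation}
Since $T^2\le8\gamma^{-2}e^{\gamma T/2}$, we have $\epsilon\le1/(2N^2)$. Also
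$sT\ge\gamma T\ge2$.

\vspace{1mm}
\noindent\textbf{Step 2: Bound the work that overflows a frame.}
\vspace{1mm}

Let $U_k$ be the number of matchings that the coflows of frame $k$ add to the
FIFO queue. It depends only on the arrivals in frame $k$, so the $U_k$ are
i.i.d.

\begin{lemma}\label{lm:moment}
$\E[U_k]\le\E[U_k^2]\le\epsilon$.
\end{lemma}
\begin{proof}
The first inequality holds because $U_k$ is an integer. Let $Y_p$ be the
number of packets for port $p$ that arrive in frame $k$, and let
$Y=\max_pY_p$. If $Y<T$, every coflow is conforming and $U_k=0$. If $Y\ge T$,
we bound $U_k$ by the number of packets arriving in the frame, and use
$x\le e^{x-1}$ and $1/T\le s/2$:
\[
U_k\le NY\le NTe^{(Y-T)/T}\le NTe^{s(Y-T)/2}.
\]
So in both cases
\[
U_k^2\le N^2T^2\sum_pe^{s(Y_p-T)}.
\]
Each $Y_p$ is compound Poisson, so by \eqref{eq:gamma} each of the $2N$ terms
has expectation
\[
\exp\big\{\lambda T(\E[e^{sB_p}]-1)-sT\big\}\le e^{-\gamma T}.\qedhere
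\]
\end{proof}

\noindent\textbf{Step 3: Count the backlog in two ways.}
\vspace{1mm}

Let $Q_k$ be the number of matchings in the FIFO queue just after those of
frame $k$ have joined it, with $Q_0=0$. Fix $K\ge1$ and define
\[
G=\sum_{k=1}^KU_kQ_k.
\]

\begin{lemma}\label{lm:count}
$\E[G]\le2\epsilon K$.
\end{lemma}
\begin{proof}
A matching of frame $k$ that joins in position $q\le Q_k$ is served at the end
of frame $k+q$. It is thus counted in exactly $q$ of the numbers
$Q_1,Q_2,\dots$. Summing over the matchings of the first $K$ frames gives
\begin{equation}\label{eq:count}
\sum_{k=1}^KQ_k\le G.
\end{equation}
On the other hand, $Q_k\le Q_{k-1}+U_k$, and $U_k$ is independent of
$Q_{k-1}$. By Lemma \ref{lm:moment} and \eqref{eq:count},
\[
\E[G]\le\sum_{k=1}^K\big(\E[U_k]\E[Q_{k-1}]+\E[U_k^2]\big)
\le\epsilon\E[G]+\epsilon K.
\]
Here $\E[G]$ is finite, because $G\le(U_1+\dots+U_K)^2$. As $\epsilon\le1/2$,
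the lemma follows.
\end{proof}

\noindent\textbf{Step 4: Add up the delays.}
\vspace{1mm}

A conforming coflow has delay at most $2T$. A non-conforming coflow of frame
$k$ is finished by the end of frame $k+Q_k$, so its delay is at most $T+TQ_k$.
There are at most $U_k$ such coflows, since each is non-zero and contributes
at least one matching. If $A$ coflows arrive in the first $K$ frames, we get
\[
D(KT)\le2TA+TG.
\]
Take expectations, divide by $\E[A]=\lambda KT$, and apply Lemma
\ref{lm:count}. For every $K$,
\begin{equation}\label{eq:final}
\frac{\E[D(KT)]}{\lambda KT}\le2T+\frac{2\epsilon}{\lambda}.
\end{equation}
Since $2\epsilon\le1/N^2$, Theorem \ref{thm:main} is proved.\hfill$\square$

\subsection{Proof of Corollary \ref{co:tail}}
At most $U_k$ coflows of frame $k$ have delay above $2T$, so Lemma
\ref{lm:moment} gives
$\Prob[W>2T]\le\epsilon/(\lambda T)\le1/(\lambda N^2)$.\hfill$\square$

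\subsection{Discussions}\label{sec:discussion}
\noindent\textbf{The light-tail assumption.} The proof in \cite{LM} starts, in
its Lemma 4, from inequality \eqref{eq:gamma} with $\gamma>0$ independent of
$N$. Step 1 derives this from (A2) and (A3). Conversely, \eqref{eq:gamma}
forces $s\ge\gamma$, and the convex function
$u\mapsto\lambda(\E[e^{uB_p}]-1)-u$ is then non-positive on $[0,s]$. Hence
(A3) holds with $\theta=\min\{\gamma,1\}$ and $C=1+1/\lambda$. So (A3) asks
for no more than the original proof does.

\vspace{1mm}
\noindent\textbf{Other frame sizes.} The derivation of \eqref{eq:final} is
valid for any $s,\gamma>0$ satisfying \eqref{eq:gamma} and any $T\ge1$ with
$2N^3T^2e^{-\gamma T}\le1/2$, since these imply $sT\ge\log32>2$. This includes
the frame size recommended in \cite[Section VII-F]{LM}, which solves
$T=\lceil\gamma^{-1}\log(2N/\delta)\rceil$ and
$\delta NT(\rho+1)(1+NT)=1/2$. Indeed, for that choice
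$\epsilon\le N^2T^2\delta<1/2$, and so $\E[W]\le2T+1/\lambda$.

\vspace{1mm}
\noindent\textbf{Stability and sample-path averages.} With $T$ as in
\eqref{eq:T}, inequality \eqref{eq:count} and Lemma \ref{lm:count} give
$K^{-1}\sum_{k\le K}\E[Q_k]\le1/4$. The Markov chain $(Q_k)$ thus spends an
expected fraction at least $3/4$ of its time at $0$, so this state is positive
recurrent. Visits to $0$ cut the frames into i.i.d.\ cycles of finite mean
length, and a coflow's delay depends only on the arrivals in its own cycle. By
the renewal-reward theorem, the empirical mean delay and the fraction of
delays above $2T$ converge almost surely to constants. By Fatou's lemma these
constants obey the bounds of Theorem \ref{thm:main} and Corollary
\ref{co:tail}.

\vspace{1mm}
\noindent\textbf{Dependence on the load.} For fixed $\lambda,\theta,C$, Step 1
gives $\gamma=\Theta((1-\rho)^2)$ as $\rho\to1$. Hence
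\[
\E[W]=O\Big(\frac{1}{(1-\rho)^2}\log\frac{N}{1-\rho}\Big).
\]
When $1/(1-\rho)$ is at most polynomial in $N$, this is the estimate
$O(\log N/(1-\rho)^2)$ discussed in \cite[Section VII-F]{LM}.

\section{Conclusion and Future Work}\label{sec:conclusion}
For sub-critical Poisson traffic with uniformly light-tailed port totals, the
$O(\log N)$ delay of CAB follows from one second moment and one count. The
count uses only that the $U_k$ are independent and have a small second moment.
To treat other traffic with i.i.d.\ frames, such as heavy-tailed coflows with
longer frames, it would therefore be enough to find a replacement for Lemma
\ref{lm:moment}.

\end{document}
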